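# How small can the bias of a copula estimator be?

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* bias–variance trade-off; copula; high dimension; kernel estimator; lower bound; polynomial approximation.

*MSC 2020:* Primary 62G05; secondary 62H05, 41A10.

*Abstract:* A copula cannot be estimated without bias when its continuous margins are unknown. We determine how much bias is unavoidable. For $n$ observations from an arbitrary $d$-variate copula, and at points of $[1/4,3/4]^d$, the smallest worst-case bias of any estimator is of order $\min(1,d/n)$. If the variance must not exceed $Rd^2/n$, with $R$ above an absolute constant, the order is $\min\{1,\ d/n+d/(n\log R)^{1/2}\}$. All implied constants are absolute. The upper bounds hold on the whole cube and are attained by a rank-based estimator with a multiscale polynomial kernel. We also treat bivariate copulas with bounded pure derivatives of order $r\ge2$ and a Hölder condition on the density. At a fixed interior point the smallest bias is then of order $n^{-r}$. We find its exact constant, and the exact exponential rate at which the variance must grow as the bias approaches it.

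## 1. INTRODUCTION

A joint distribution function has an unbiased estimator in every dimension. Its copula is obtained by evaluating it at unknown marginal quantiles, so a copula estimator inherits a bias from the margins even if it does no smoothing. This bias is not reduced by averaging estimates over independent samples, and it is natural to ask how small it can be made.

Chen & Huang (2007) smoothed the empirical copula of Deheuvels (1979) with a boundary-corrected product kernel. For a bivariate copula with a smooth density they obtained a bias of order $h^2$, which is $n^{-2/3}$ at their optimal bandwidth, with a variance of order $1/n$. They described the copula as a hidden structure, and noted that its rate of estimation does not depend on the dimension.

Later work has dealt with the bias of particular estimators. Omelka, Gijbels & Veraverbeke (2009) reduced it at the corners. Janssen, Swanepoel & Veraverbeke (2012) expanded it for Bernstein estimators, and Chicheportiche & Bouchaud (2011) gave a correction that is exact under independence. For an arbitrary $d$-variate copula, Segers, Sibuya & Tsukahara (2017) bounded the error of Bernstein smoothing of order $n$ by a multiple of $d/\sqrt n$. General obstacles to bias reduction appear in Doss & Sethuraman (1989) and Derumigny & Schmidt-Hieber (2023). We know of no published result giving the least bias attainable by a copula estimator.

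We show that, over all copulas and at points of $[1/4,3/4]^d$, this least bias is of order $\min(1,d/n)$. We also find the variance that each intermediate level of bias costs. For smooth bivariate copulas at an interior point, the setting of Chen & Huang, we obtain the trade-off with exact constants.

The general method, unbiased estimation of a polynomial approximation, goes back to Lepski, Nemirovski & Spokoiny (1999) and Cai & Low (2011). For binomial mixtures, the cost $\exp\{O(m^2/n)\}$ of using degree $m$ appears in Vinayak, Kong, Valiant & Kakade (2019) and Lee & Kennedy (2026).

The main difficulty here is the dimension. We must approximate the indicator of an orthant by a polynomial of total degree $m$, in mean under every copula. A product kernel divides the degree among the coordinates and gives an error bound $d^2/m$. The approximation of the Boolean AND function by Nisan & Szegedy (1994) leads to $d^{3/2}/m$, up to logarithms. We reach the optimal order $d/m$, with no logarithmic loss. Our recursion borrows an idea from quantum search, where amplitude amplification is interleaved with tests of increasing precision (Høyer, Mosca & de Wolf 2003; Ambainis 2010). No result from that field is needed.

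Section 2 constructs the estimator. Section 3 gives the results for arbitrary copulas, and Section 4 those for smooth bivariate copulas. Proofs are in the appendix.

## 2. A POLYNOMIAL KERNEL ESTIMATOR

Let $X_1,\dots,X_n$ be independent copies of a vector in $\mathbb R^d$, $d\ge2$, with continuous margins and copula $C$. Let $U$ have distribution $C$. The estimator has two stages, and the first introduces no bias.

Suppose that $k_1+\dots+k_d<n$. Take disjoint groups of sizes $k_1,\dots,k_d$ from $X_2,\dots,X_n$. Then $E\prod_jU_j^{k_j}$ is the probability that, for every $j$, all members of group $j$ have $j$th coordinate at most $X_{1j}$. Average the indicator of this event over all orderings of the sample, and extend by linearity. This assigns to each polynomial $p$ of total degree less than $n$ a rank statistic $S_n(p)$ with
$$E\,S_n(p)=E\,p(U).\tag{1}$$

The second stage chooses $p$. Let $m\ge d$ be an integer, so that $1/m$ acts as a bandwidth. Define $i_0$ by $3^{i_0}\le m<3^{i_0+1}$, and put $\delta_i=3^i/m$ and $\epsilon_i=4^{-i-1}$. For $0\le i\le i_0$, let $\chi_i:[-2,2]\to[0,1]$ be a polynomial of least degree such that
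$$\chi_i\le\epsilon_i\ \text{ on }[-2,-\delta_i],\qquad \chi_i\ge1-\epsilon_i\ \text{ on }[0,2].$$
Put $\psi_i=\chi_i\chi_{i+1}\cdots\chi_{i_0}$ and, for $y\in[-2,2]^d$,
$$N_i=\sum_{j=1}^d\psi_i(y_j),\qquad N_i^*=\sum_{j=1}^d\psi_i(y_j)\{1-\chi_i(-y_j)\}.$$
Both are soft counts of the positive coordinates of $y$ at resolution $\delta_i$. The first errs towards including a coordinate, and the second towards excluding it.

For each $i$, let $N_{i,l}=N_l$ if $l\ge i$, and $N_{i,l}=N_i^*$ if $l<i$. Starting from $w_{i_0+1}=1$, compute
$$w_l=w_{l+1}(1-\epsilon_lN_{i,l}w_{l+1}),\qquad l=i_0,\dots,0,-1,\tag{2}$$
and set $z_i=w_{-1}$. The kernel and the estimator are
$$P_m=\prod_{i=0}^{i_0}z_i^{2(i+1)},\qquad \hat C_m(u)=S_n\{P_m(\cdot-u)\}.\tag{3}$$

Each step of (2) doubles the degree and divides by four a bound on the product of $w_l$ and the count. The resolution changes by the intermediate factor three. Because $2<3$ the degrees are summable, and because $3<4$ so are the errors.

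## 3. MAIN RESULTS

For an estimator $T$ of $C(u)$, not necessarily based on ranks, write
$$B(T)=\sup|E(T)-C(u)|,\qquad W(T)=\sup\operatorname{Var}(T).$$
In this section the suprema are over all $d$-variate copulas and all continuous margins. The letters $a$ and $A$ denote positive absolute constants, which may change from line to line.

The kernel has an error bound that is additive over the coordinates. Its mean therefore depends only on the margins of $U$, which are uniform.

PROPOSITION 1. *For $m\ge d$, the polynomial $P_m$ has total degree at most $Am$. For $y\in[-2,2]^d$, we have $0\le P_m(y)\le1$ and*
$$|P_m(y)-I(y_1\le0,\dots,y_d\le0)|\le A\sum_{j=1}^d(1+m|y_j|)^{-6/5}.\tag{4}$$

The next proposition bounds the bias and variance of (3), and shows that only the constants can be improved.

PROPOSITION 2. *Let $m\ge d\ge2$ be integers.*

*(i) If $m\le an$, then for every $u\in[0,1]^d$,*
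$$B\{\hat C_m(u)\}\le A\frac dm,\qquad W\{\hat C_m(u)\}\le A\frac{d^2}{n}\exp(Am^2/n).$$

*(ii) Let $u\in[1/4,3/4]^d$, and let $T$ be any estimator with $B(T)\le d/(640m)$. Then $m\le n$. If also $m^2\ge8n$, then*
$$W(T)\ge a\frac{d^2}{n}\exp\{m^2/(2n)\}.$$

COROLLARY 1. *There is an absolute constant $R_0$ such that, for all $n\ge1$, $d\ge2$, $u\in[1/4,3/4]^d$ and $R_0\le R\le\infty$,*
$$\inf\{B(T):W(T)\le Rd^2/n\}\asymp\min\Big\{1,\ \frac dn+\frac d{\sqrt{n\log R}}\Big\},\tag{5}$$
*with absolute implied constants.*

At these points there are thus three thresholds for the dimension. With bounded variance, the worst-case bias can tend to zero if and only if $d=o(\sqrt n)$. With variance at most a fixed positive power of $n$, the condition is $d=o(\sqrt{n\log n})$. With no restriction on the variance, it is $d=o(n)$.

The estimator (3) shows what is attainable and is not proposed for routine use. Its constants have not been optimized, and it need not be a copula. We do not claim that its bias is optimal near the boundary of the cube.

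## 4. SMOOTH COPULAS AND THE SMALLEST BANDWIDTH

Now let $d=2$ and fix $(u,v)\in(0,1)^2$. Fix also an integer $r\ge2$ and constants $L>0$, $M>1$ and $\gamma\in(0,1)$. In this section $B(T)$ and $W(T)$ are suprema over all continuous margins and all copulas satisfying two conditions.

B1: For every $y$, the functions $C(\cdot,y)$ and $C(y,\cdot)$ have derivatives of order $r-1$ that are Lipschitz with constant $L$.

B2: $C$ has a density $c\le M$. For every $y$, the functions $c(\cdot,y)$ and $c(y,\cdot)$ have derivatives of order $r-2$ that are $\gamma$-Hölder with constant $M$.

Condition A3 of Chen & Huang (2007) implies both, for every $r$ and suitable $L$ and $M$. The leading term of their variance expansion is $V(C)/n$, where
$$V(C)=\operatorname{Var}\{I(U_1\le u,U_2\le v)-C_u(u,v)I(U_1\le u)-C_v(u,v)I(U_2\le v)\}.$$
Put $\sigma(x)=\{x(1-x)\}^{1/2}$ and
$$H(t)=(1+t)\log(1+t)+(1-t)\log(1-t),\qquad 0\le t\le1,$$
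$$\kappa_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}},\qquad b=\kappa_rL\{\sigma^r(u)+\sigma^r(v)\}.$$
The number $\kappa_r$ is Favard's constant, and $\kappa_2=\pi^2/8$.

PROPOSITION 3. *Under B1–B2, for each $\varepsilon\in(0,1)$ there are positive constants $a$, $A$ and $n_0$ such that the following hold for $n\ge n_0$ and every integer $m\ge\sqrt n$.*

*(i) If $B(T)\le(1-\varepsilon)bm^{-r}$, then $m\le n$ and*
$$W(T)\ge a(nm)^{-1}e^{nH(m/n)}.$$
*This remains true if the supremum defining $W(T)$ is restricted to the independence copula.*

*(ii) If $m\le n$, there is a rank-based estimator with $B(T)\le(1+\varepsilon)bm^{-r}$ and, for every $C$ in the class,*
$$|\operatorname{Var}(T)-V(C)/n|\le A(nm)^{-1}e^{nH(m/n)}.$$

COROLLARY 2. *Under B1–B2, as $n\to\infty$, the infimum of $B(T)$ is asymptotic to*

*(i) $bn^{-r}$ over all estimators;*

*(ii) $b(tn)^{-r}$ over estimators with $W(T)\le e^{nH(t)}$, for fixed $t\in(0,1]$;*

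*(iii) $b\{2/(n\log n)\}^{r/2}$ over estimators with $W(T)\le R/n$, for fixed $R\ge1$.*

For $r=2$, the least possible bias is asymptotic to $\pi^2L\{u(1-u)+v(1-v)\}/(8n^2)$. The corollary also marks the limit of an expansion like that of Chen & Huang. A bias $O(h^2)$ and a variance $O(1/n)$ can hold together, uniformly over the class, for $h$ as small as $(n\log n)^{-1/2}$. No kernel, first-stage smoother or bias correction extends this to bandwidths of smaller order.

## APPENDIX

The upper bounds combine polynomial approximation with an exact variance formula. The lower bounds use families in which the margins depend on a binomial parameter, so that the mean of every estimator is a polynomial in that parameter. We write $(n)_k=n(n-1)\cdots(n-k+1)$, $[k]=\{1,\dots,k\}$ and $\|y\|=\max_j|y_j|$.

**Proof of Proposition 1.** We first bound the degree. Consider the function equal to $1/6$ to the left of $-\delta_i$, equal to $5/6$ to the right of $0$, and linear in between. By Jackson's theorem, a polynomial of degree at most $A/\delta_i$ approximates it within $1/6$ on $[-2,2]$. Compose this polynomial with $x\mapsto\Pr\{\mathrm{Bin}(2k+1,x)>k\}$, where $k$ is a large multiple of $i+1$. By Hoeffding's inequality the result has the properties required of $\chi_i$.

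Hence $\chi_i$, $N_i$ and $N_i^*$ have degree at most $A(i+1)m3^{-i}$. By (2),
$$\deg z_i\le\sum_{l=-1}^{i_0}2^{l+1}\deg N_{i,l}\le A(i+1)(2/3)^im.$$
Multiplying by $2(i+1)$ and summing gives $\deg P_m\le Am$.

On $[-2,2]^d$ the counts $N_{i,l}$ are nonnegative, nondecreasing in $l$, and at most $d\le4^{i_0+1}$. We show by downward induction that $0\le w_l\le1$ and $w_lN_{i,l}\le4^l$. The induction hypothesis, or the bound on $d$ when $l=i_0$, gives $t=\epsilon_lN_{i,l}w_{l+1}\in[0,1]$. Therefore $0\le w_l\le w_{l+1}$ and
$$w_lN_{i,l}=4^{l+1}t(1-t)\le4^l.$$
Since also $w_{l+1}-w_l\le\epsilon_lN_{i,l}$, we obtain
$$0\le z_i\le1,\qquad z_iN_i^*\le\frac14,\qquad 1-z_i\le\sum_{l\ge i}\epsilon_lN_l+\frac43N_i^*.\tag{6}$$
In particular $0\le P_m\le1$.

Let $k_j$ be the number of indices $i\in\{0,\dots,i_0\}$ with $\delta_i\le|y_j|$. Then $m|y_j|<2\cdot3^{k_j}$. As $3^{6/5}<4$, it suffices to bound the left side of (4) by $A\sum_j(k_j+1)^24^{-k_j}$.

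Suppose that $y_j>0$ for some $j$. If $k_j\ge1$, take $i=k_j-1$. Then $\psi_i(y_j)\ge1-\sum_{l\ge0}\epsilon_l=2/3$ and $1-\chi_i(-y_j)\ge3/4$. Thus $N_i^*\ge1/2$, and (6) gives $z_i\le1/2$. It follows that $P_m\le4^{-k_j}$, which also holds when $k_j=0$.

Suppose instead that all $y_j\le0$. Then $N_i^*\le\epsilon_iN_i$, and (6) gives
$$1-P_m\le\sum_i2(i+1)(1-z_i)\le A\sum_{j=1}^d\sum_{l=0}^{i_0}(l+1)^2\epsilon_l\psi_l(y_j).$$
For $l<k_j$ we have $\psi_l(y_j)\le\chi_{k_j-1}(y_j)\le4^{-k_j}$, and otherwise $\psi_l(y_j)\le1$. The inner sum is therefore at most $A(k_j+1)^24^{-k_j}$. ∎

Two lemmas are needed for the variance. Let $Z_1,Z_2,\dots$ be independent with distribution $C$, and let $\zeta_i(x)$ be the vector with coordinates $I(Z_{ij}\le x_j)-x_j$. For a set $\Lambda$ of indices, let $\Gamma_\Lambda(x)$ be the derivative of $p$ of order $|\Lambda|$ at $x$ in the directions $\zeta_i(x)$, $i\in\Lambda$.

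LEMMA 1. *If $\deg p<n$, then $\operatorname{Var}S_n(p)=\sum_{k=1}^nE(D_k^2)/\{k!\,(n)_k\}$, where*
$$D_k=\int\Gamma_{[k]}\,dC+\sum_{i=1}^k\Big\{\Gamma_{[k]\setminus\{i\}}(Z_i)-\int\Gamma_{[k]\setminus\{i\}}\,dC\Big\}.\tag{7}$$

*Proof of Lemma 1.* We may assume uniform margins. Let $Q$ be a signed measure of mass one with marginal distribution functions $Q_j$. The construction of $S_n(p)$ gives
$$\int S_n(p)\,dQ^n=\int p\{Q_1(x_1),\dots,Q_d(x_d)\}\,dQ(x).$$
Take $Q=C+\sum_{i\le k}t_i(\delta_{Z_i}-C)$, where $\delta_z$ is a point mass, and differentiate once in each $t_i$ at zero. The right side gives $D_k$. The left side gives $(n)_k\pi_k$, where $\pi_k$ is the $k$th projection of $S_n(p)$ in the decomposition of Hoeffding (1948). The lemma follows from $\operatorname{Var}S_n(p)=\sum_k\binom nkE(\pi_k^2)$. ∎

LEMMA 2. *Let $f$ be a polynomial on $\mathbb R^d$ of degree at most $D$, a positive integer, with $|f(y)|\le(1+D\|y\|)^2$ for $\|y\|\le1$. For $k\ge1$, its derivative at $0$ in any $k$ directions of norm at most one is bounded by $(AD)^k$.*

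*Proof of Lemma 2.* Polarization costs a factor $k^k/k!\le e^k$. So it suffices to bound $g^{(k)}(0)$ for $k\le D$, where $g(t)=f(ty)$ and $\|y\|\le1$.

Let $T_l$ be the Chebyshev polynomial of degree $l=2D+1$. The polynomial $T_l(s)/(ls)$ has modulus at most $\min\{1,1/(l|s|)\}$ on $[-1,1]$, and at least one on the imaginary axis. For real $|\alpha|\le1/2$, the polynomial
$$g(\alpha+s/2)\{T_l(s)/(ls)\}^2$$
has degree at most $5D$ and is bounded by $(2+D|\alpha|)^2$ on $[-1,1]$. By Bernstein's growth inequality, it is bounded by $(2+D|\alpha|)^2e^{5D|s|}$ for imaginary $s$. Hence $|g(t)|\le4e^{11D|t|}$ for complex $|t|\le1/2$. Cauchy's estimate on the circle of radius $k/(2D)$ completes the proof. ∎

**Proof of Proposition 2(i).** Put $p=P_m(\cdot-u)$, which has degree less than $n$ if $a$ is small. Let $e(x)=\sum_j(1+m|x_j-u_j|)^{-6/5}$. Every copula has $E\,e(U)\le10d/m$, so (1) and (4) give the bias bound.

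For $x\in[0,1]^d$ and $\|y\|\le1$, we claim that
$$|p(x+y)-I(x\le u)|\le A\min\{1,e(x)\}(1+m\|y\|)^2.$$
The left side is at most one. Also $e(x+y)\le e(x)(1+m\|y\|)^{6/5}$. If $I(x+y\le u)\ne I(x\le u)$, then some $|x_j-u_j|\le\|y\|$, so that $e(x)(1+m\|y\|)^{6/5}\ge1$. The claim now follows from (4).

Lemma 2 yields $|\Gamma_\Lambda(x)|\le(Am)^{|\Lambda|}\min\{1,e(x)\}$ for nonempty $\Lambda$, while $|\Gamma_\emptyset|\le1$. By (7), $|D_k|\le A^kd\,m^{k-1}$. Since $(n)_k\ge(n/3)^k$, Lemma 1 gives
$$\operatorname{Var}\hat C_m(u)\le\frac{d^2}{m^2}\sum_{k\ge1}\frac{(Am^2/n)^k}{k!}\le A\frac{d^2}n\exp(Am^2/n).\qquad∎$$

Both lower bounds use the following identity. For nonreal $z$ and $s=|z|/(|z|+|1-z|)$,
$$|z|^2/s+|1-z|^2/(1-s)=(|z|+|1-z|)^2.\tag{8}$$
Write $\mathcal E_m(f)$ for the uniform distance on $[0,1]$ from $f$ to the polynomials of degree less than $m$.

LEMMA 3. *If a real polynomial $f$ satisfies $|f(z)|\le Y(|z|+|1-z|)^n$ for nonreal $z$, then $\mathcal E_m(f)\le(8/\pi)Ye^{-nH(m/n)/2}$ for $1\le m\le n$.*

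*Proof of Lemma 3.* We use Akhiezer's theorem on the approximation of analytic functions (Akhiezer 1956). If $f$ is real on $[0,1]$, and is analytic and bounded by one inside the ellipse $|z|+|1-z|=\cosh\tau$, then $\mathcal E_m(f)\le(8/\pi)e^{-m\tau}$. It remains to note that $\inf_{\tau>0}(n\log\cosh\tau-m\tau)=-nH(m/n)/2$. ∎

**Proof of Proposition 2(ii).** Put $J_k=[k-1,k]$ for $k=1,\dots,5$, and $w=1/(80m)$. Let $Q_k$ be the equal mixture of the uniform laws on $J_k\times J_5^{d-1}$ and $J_5\times J_k^{d-1}$. Let $Q_j'$ be uniform on the box whose $j$th side is $J_3$ and whose other sides are $J_1$. For $s\in[0,1]$, define
$$\Pi_s=\tfrac1{10}\{sQ_1+(1-s)Q_5+Q_2+Q_4\}+w\sum_{j=1}^dQ_j'+(\tfrac7{10}-dw)Q_0.$$
Here $Q_0$ is a product of continuous laws on $J_1\cup J_5$. We choose it so that the last term gives mass $u_j-3/40-(d-1)w$ to $\{x_j\in J_1\}$. This is possible because $u_j\in[1/4,3/4]$ and $dw\le1/80$.

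The $j$th margin gives mass $u_j+(s-1/2)/20$ to $J_1\cup J_2$, and mass $1/20$ to each of $J_2$ and $J_4$. Its $u_j$-quantile therefore lies in $(1,4)$. So $Q_1,Q_2,Q_4,Q_5$ contribute nothing to the copula at $u$, and $Q_0$ contributes a constant $c_0$. Adding the contributions of the $Q_j'$, the copula of $\Pi_s$ at $u$ is
$$c_0+g(s),\qquad g(s)=d\min\{w,\ (1/2-s)_+/20\}.$$

We have $\mathcal E_m(g)\ge dw/4$. Otherwise some polynomial of degree less than $m$ would stay within $3dw/4$ of $dw/2$ on $[0,1]$, and would fall by at least $dw/2$ on $[1/2-1/(4m),1/2]$. On that interval Bernstein's inequality bounds its derivative by $(3dw/4)m/\sigma(3/8)<2m\,dw$, which is too small.

The function $f(s)=\int(T-c_0)\,d\Pi_s^n$ is a polynomial of degree at most $n$. By assumption $|f-g|\le dw/8$ on $[0,1]$. Hence $\mathcal E_m(f)\ge dw/8$, which forces $m\le n$.

Take $z$ and $s$ as in (8), and attach to each observation the label of its mixture component. The density of the complex measure $\Pi_z$ relative to $\Pi_s$ is $z/s$ on the first component, $(1-z)/(1-s)$ on the second, and one otherwise. By (8) its mean squared modulus is at most $(|z|+|1-z|)^2$. The Cauchy–Schwarz inequality shows that Lemma 3 applies with $Y=W(T)^{1/2}+9dw/8$. As $H(t)\ge t^2$,
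$$W(T)^{1/2}+9dw/8\ge(\pi/64)\,dw\,e^{m^2/(2n)}.$$
If $m^2\ge8n$, the term $9dw/8$ is less than half of the right side. Then $W(T)\ge a(d/m)^2e^{m^2/n}$, and the inequality $e^{x/2}\ge x$ finishes the proof. ∎

**Proof of Corollary 1.** Let $m_*=\min\{n,(n\log R)^{1/2}\}$. The right side of (5) is of order $\min(1,d/m_*)$.

For the upper bound, take $m=\lfloor a'm_*\rfloor$ with $a'$ a small absolute constant. If $m<d$, use $T=0$. Otherwise Proposition 2(i) gives the required bias and a variance at most $AR^{1/2}d^2/n\le Rd^2/n$, for $R_0$ large.

For the lower bound, take $m=\max(d,\lceil3m_*\rceil)$. Either $m>n$ or $m^2\ge9n\log R$. For $R_0$ large, Proposition 2(ii) shows in both cases that $W(T)\le Rd^2/n$ implies $B(T)>d/(640m)$. ∎

From now on, constants may depend on $u,v,r,L,M,\gamma$ and $\varepsilon$, but not on $n,m,k$ or $C$. We write $x(\theta)=(1-\cos\theta)/2$, so that $x'(\theta)=\sigma\{x(\theta)\}$ on $[0,\pi]$.

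**Proof of Proposition 3(i).** *An oscillating function.* The Euler spline
$$\phi(t)=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}\cos(2j+1)t}{(2j+1)^{r+1}}$$
has $|\phi^{(r)}|=1$ almost everywhere and $\phi(k\pi)=(-1)^k\kappa_r$. Fix $\lambda>1$. Let $\omega_k\ge0$ be the Fourier coefficients of the $2\pi$-periodic triangle function with height one and half-width $\pi(1-1/\lambda)$. Let $\mu$ put mass $(-1)^k\omega_k$ at $k\pi/\lambda$, $k\in\mathbb Z$. Then $\mu$ has total variation one and annihilates $e^{i\xi t}$ for $|\xi|\le1$.

Let $g(t)$ be $\lambda^{-r-1}\phi(\lambda t)$ times a smooth compactly supported cutoff. Taking $\lambda$ near one and then dilating the cutoff, we obtain $\|g^{(r)}\|_\infty<1$ and $\int g\,d\mu>(1-\varepsilon/4)\kappa_r$.

*The distributions.* Fix a small $\eta>0$. For $s\in(0,1)$, let $F_s$ have the constant densities
$$\eta,\quad(1-3\eta)s,\quad\eta,\quad(1-3\eta)(1-s),\quad\eta$$
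on $J_1,\dots,J_5$. Put $x_s=F_s(5/2)=3\eta/2+(1-3\eta)s$, and define $s_1,s_2$ by $x_{s_1}=u$ and $x_{s_2}=v$. Set
$$h_j=(1-3\eta)\sigma(s_j)/m,\qquad g_j(x)=Lh_j^rg(x/h_j).$$
Let $\Phi:[0,1]\to[0,1]$ be smooth, zero near the endpoints and one on $[\eta,1-\eta]$. Define
$$C^\pm_{s,t}(x,y)=xy\pm\{g_1(x-x_s)\Phi(y)+\Phi(x)g_2(y-x_t)\}.$$
The pure derivatives of order $r$ are bounded by $L\|g^{(r)}\|_\infty+O(m^{-r})$. The density is $1+O(m^{1-r})$, and the Hölder constants in B2 are $O(m^{\gamma-1})$. So these are copulas in the class for large $m$.

Give them the margins $F_s$ and $F_t$. The density of an observation relative to $F_s\otimes F_t$ is then $1\pm\Delta$. For large $m$, the function $\Delta$ vanishes unless both coordinates lie in $J_1\cup J_3\cup J_5$. It does not depend on $(s,t)$, since $F_s$ is free of $s$ on $J_1\cup J_5$ and $F_s-x_s$ is free of $s$ on $J_3$. Under independence, $E\Delta=0$ and $\beta=E\Delta^2=O(m^{1-2r})$. In particular $n\beta$ is bounded.

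*Polynomial approximation.* Let $f(s,t)=(E^+_{s,t}T-E^-_{s,t}T)/2$. This is a polynomial of degree at most $n$ in each variable, and on $[0,1]^2$
$$|f(s,t)-g_1(u-x_s)-g_2(v-x_t)|\le B(T).\tag{9}$$
Take $z,s$ as in (8) and $t\in(0,1)$. Put $\ell=dF_z/dF_s$ and $\alpha=E|\ell|^2$, so that $1\le\alpha\le(|z|+|1-z|)^2$. With expectations under $(F_s\otimes F_t)^n$,
$$f(z,t)=\tfrac12E\Big[(T-ET)\prod_i\ell(X_{i1})\Big\{\prod_i(1+\Delta(X_i))-\prod_i(1-\Delta(X_i))\Big\}\Big].$$
Let $W_0$ be the supremum of $\operatorname{Var}(T)$ under independence. Since $\ell=1$ wherever $\Delta\ne0$, the Cauchy–Schwarz inequality gives
$$|f(z,t)|^2\le\tfrac12W_0\{(\alpha+\beta)^n-(\alpha-\beta)^n\}\le W_0\,n\beta\,e^{n\beta}\alpha^n.$$
By Lemma 3, symmetry and continuity, $\mathcal E_m\{f(\cdot,t)\}$ and $\mathcal E_m\{f(s,\cdot)\}$ are bounded for all $s,t\in[0,1]$ by
$$\mathcal R=A(W_0nm^{1-2r})^{1/2}e^{-nH(m/n)/2}$$
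if $m\le n$, and by $\mathcal R=0$ if $m>n$.

*Adding the two directions.* The measure $\nu=\mu\otimes|\mu|+|\mu|\otimes\mu$ has total variation one, because the positive and negative parts of $\mu$ each have mass $1/2$. Both its margins equal $\mu$.

Let $x(\theta_j)=s_j$ with $\theta_j\in(0,\pi)$. Substitute $s=x(\theta_1-y_1/m)$ and $t=x(\theta_2-y_2/m)$ in (9), and integrate with respect to $\nu(dy_1,dy_2)$. Under this substitution $\mu$ annihilates polynomials of degree less than $m$. Hence $|\int f\,d\nu|\le2\mathcal R$. Moreover $(u-x_s)/h_1\to y_1$ and $(v-x_t)/h_2\to y_2$ as $m\to\infty$. By dominated convergence,
$$B(T)+2\mathcal R\ge L(h_1^r+h_2^r)\Big\{\int g\,d\mu-o(1)\Big\}\ge(1-\varepsilon/2)bm^{-r}$$
for small $\eta$ and large $m$. Thus $\mathcal R\ge\varepsilon bm^{-r}/4$, which gives both assertions. ∎

**Proof of Proposition 3(ii).** *The kernel.* Fix a small $\delta\in(0,1/4)$. Let $\mathcal S$ be the space of real Schwartz functions whose Fourier transform has compact support in $(-1,1)$. Choose $K_0\in\mathcal S$ with transform equal to one near zero. For $g\in\mathcal S$, put
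$$K=K_0+g^{(r)},\quad G(t)=\int_{-\infty}^tK,\quad e_1(t)=G(t)-I(t\ge0),\quad e_{j+1}(t)=\int_{-\infty}^te_j.$$
The kernel $K$ has mass one and vanishing moments of orders $1,\dots,r-1$. Hence $e_1,\dots,e_r$ decay rapidly, and $e_1$ has vanishing moments of orders $0,\dots,r-2$. Also $e_r=e_r^0+g$, where $e_r^0$ corresponds to $K_0$.

By duality, $\inf_g\|e_r\|_1$ is the supremum of $(e_r^0*\varphi)(0)$ over functions $|\varphi|\le1$ with spectrum outside $(-1,1)$. The Bohr–Favard inequality (Hörmander 1954) states that $\|f\|_\infty\le\kappa_r\|f^{(r)}\|_\infty$ for bounded $f$ with such a spectrum. Since $(e_r^0*\varphi)^{(r)}=-\varphi$, we can fix $g$ so that $\|e_r\|_1\le\kappa_r+\delta$.

*Passing to polynomials.* For a large integer $l$, put $h=\sigma(u)/l$. Let $p_{u,l}$ be the Chebyshev partial sum of degree less than $l$ of $G\{(u-x)/h\}$ on $[0,1]$. We claim that its error, with two derivatives, is uniformly $O(l^{-N})$ for every $N$.

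The derivative of $G[\{u-x(\theta)\}/h]$ is $-h^{-1}x'(\theta)K[\{u-x(\theta)\}/h]$. Split it by a fixed smooth cutoff around the two solutions of $x(\theta)=u$. The outer part has derivatives of every order bounded uniformly in $l$.

In the inner part, write $K$ as a Fourier integral. The $j$th Fourier coefficient then involves the phases $\xi\{u-x(\theta)\}/h-j\theta$, with $\xi$ in a compact subset of $(-1,1)$. For a narrow cutoff and $|j|\ge l$, their first derivatives are at least $a|j|$ in modulus, and their higher derivatives are $O(l)$. Repeated integration by parts bounds these coefficients by $O(|j|^{-N})$ for every $N$. The claim follows because the $j$th Chebyshev polynomial and its first two derivatives are $O(j^4)$.

Let $l_1=\lfloor(1-3\delta)m\rfloor$, $l_2=\lfloor\delta m\rfloor$ and, from here on, $l=l_1+l_2+1$. Then $l\le(1-\delta)(m-1)$ for large $m$. With $p_j=p_{u,l_j}(x)$ and $q_j=p_{v,l_j}(y)$, the estimator is
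$$T=S_n(p_1q_2+p_2q_1-p_2q_2).$$

*Bias.* Put $\bar p_j=p_j-I(x\le u)$ and $\bar q_j=q_j-I(y\le v)$. By (1), the bias is
$$\int\bar p_1C_u(x,v)\,dx+\int\bar q_1C_v(u,y)\,dy+\iint(\bar p_1\bar q_2+\bar p_2\bar q_1-\bar p_2\bar q_2)\,c\,dx\,dy.$$
The derivatives of lower order than those controlled in B1–B2 are uniformly bounded, by interpolation. Integrating by parts $r-1$ times bounds the first term by $L\|e_r\|_1\{\sigma(u)/l_1\}^r+O(m^{-N})$. The second is treated in the same way.

A Taylor expansion of $c(\cdot,y)$ at $u$ and the vanishing moments of $e_1$ give $\int\bar p_jc\,dx=O(m^{1-r-\gamma})$, uniformly in $y$. As $\|\bar q_j\|_1=O(1/m)$, the third term is $O(m^{-r-\gamma})$. This proves the bias bound for small $\delta$.

*The first variance term.* The quantity $D_k$ in (7) is linear in the polynomial. Consider $p=p_1$ and $q=q_2$; the other two products satisfy the same estimates. The approximation above gives
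$$\|p\|_\infty+\|p'\|_1+m\|(x-u)p'\|_1\le A,\qquad\|p'\|_2^2+\|\{(x-u)p\}''\|_2^2\le Am,$$
and likewise for $q$. The function
$$w(x)=\int q(y)c(x,y)\,dy=q(1)-\int q'(y)C_u(x,y)\,dy$$
is uniformly bounded and Lipschitz, and $w(x)=C_u(u,v)+O(|x-u|+1/m)$. Therefore
$$\int p'(x)\zeta_{11}(x)w(x)\,dx=-C_u(u,v)p(Z_{11})+\text{constant}+O(1/m).$$
The same holds in the other coordinate. Adding the three products, $D_1$ is centred and bounded, and is within $O(1/m)$ in $L^1$ of the centred version of the variable defining $V(C)$. Hence $E(D_1^2)=V(C)+O(1/m)$.

*Bounds on derivatives.* Put $\rho(j,k)=(j)_k(j+k)_k$, which is zero for $k>j$. For a polynomial $f$ of degree at most $j$ and $k\le j$, orthogonality of the associated Legendre functions gives
$$\|\sigma^{k+1}f^{(k+1)}\|_2^2\le(j-k)(j+k+1)\|\sigma^kf^{(k)}\|_2^2.$$
We deduce, for $k\ge1$,
$$\|\sigma^kp^{(k)}\|_2^2\le A\rho(l_1,k)/m,\qquad\|\sigma^kp^{(k)}\|_1^2\le Ak^2\rho(l_1,k-1).\tag{10}$$
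The first bound follows by iteration from $k=1$, and the second is already known for $k=1$. For $k\ge2$, iterate also for $(x-u)p$, starting from its second derivative. The identity $(x-u)p^{(k)}=\{(x-u)p\}^{(k)}-kp^{(k-1)}$ and the bound $\rho(l_1,k)\le m^2\rho(l_1,k-1)$ then yield
$$\|(x-u)\sigma^kp^{(k)}\|_2^2\le Ak^2\rho(l_1,k-1)/m.$$
The second bound in (10) now follows from $\|f\|_1\le(2/m)^{1/2}\|f\|_2+(2m)^{1/2}\|(x-u)f\|_2$. Both bounds hold for $q$, with $l_2$ in place of $l_1$.

The Cauchy–Schwarz inequality and Vandermonde's identities for falling and rising factorials give
$$\sum_{j=0}^k\binom kj\{\rho(l_1,j)\rho(l_2,k-j)\}^{1/2}\le\rho(l,k)^{1/2}.\tag{11}$$

*The higher variance terms.* We have $D_k=0$ for $k>l$. For $2\le k\le l$ we show that
$$E(D_k^2)\le Ak^4\rho(l,k-1)/m.\tag{12}$$
At a fixed point $(x,y)$ the vectors $\zeta_i$ are independent, and their coordinates have second moments $\sigma^2(x)$ and $\sigma^2(y)$. Expand each $\Gamma_\Lambda$ by the product rule and use $c\le M$. Three kinds of terms arise in (7).

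First, each $\Gamma_{[k]\setminus\{i\}}(Z_i)$ has $L^2$ norm at most
$$M^{1/2}\sum_j\binom{k-1}j\|\sigma^jp^{(j)}\|_2\,\|\sigma^{k-1-j}q^{(k-1-j)}\|_2\le A\{\rho(l,k-1)/m\}^{1/2}.$$
This uses (10), (11) and the fact that at least one factor is differentiated. Centring in $Z_i$ does not increase the norm.

Second, consider the part of $\int\Gamma_{[k]}\,dC$ in which both $p$ and $q$ are differentiated. By Minkowski's inequality, the second bound in (10), and (11), its norm is at most $Ak^2\rho(l,k-2)^{1/2}$. Moreover $\rho(l,k-2)\le\rho(l,k-1)/l$.

Third, there is the term $\int p^{(k)}w\prod_i\zeta_{i1}\,dx$ and its counterpart in $y$. Almost surely the product vanishes at $0$ and $1$, its factors have distinct jump points, and $d\zeta_{i1}=\delta_{Z_{i1}}-dx$. One integration by parts bounds the norm by
$$(2k\|w\|_\infty+\|w'\|_\infty)\,\|\sigma^{k-1}p^{(k-1)}\|_2.$$
Together with (10), these three bounds prove (12).

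Finally $\rho(l,j)\le(1-\delta)^j\rho(m-1,j)$, and the geometric factor absorbs the powers of $k$. The terms with $k\ge2$ in Lemma 1 therefore sum to at most
$$\frac A{nm}\sum_{j=0}^{m-1}\frac{\rho(m-1,j)}{j!\,(n-1)_j}=\frac A{nm}\prod_{j=1}^{m-1}\frac{n+j}{n-j}\le\frac A{nm}e^{nH(m/n)}.$$
The equality is the Chu–Vandermonde identity. The inequality holds because $H'(t)=\log\{(1+t)/(1-t)\}$ is nonnegative and increasing. ∎

**Proof of Corollary 2.** The variable defining $V(C)$ takes its values in an interval of length one, so $V(C)\le1/4$. For (i), apply the two parts of Proposition 3 with $m=n+1$ and $m=n$. For (ii), use $m=\lceil(t+\varepsilon)n\rceil$ and $m=\lfloor tn\rfloor$.

For (iii), take $m=\lceil\{(1/2\pm\varepsilon)n\log n\}^{1/2}\rceil$ with $\varepsilon<1/2$. Then $nH(m/n)=m^2/n+o(1)$, so $(nm)^{-1}e^{nH(m/n)}$ is of order $n^{-1\pm\varepsilon}(\log n)^{-1/2}$. In each case let $\varepsilon\to0$. ∎
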